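\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A short proof of the oracle inequality for CARE}
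\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CARE procedure of Underwood, Reeve, Feng, Lambert, Mukherjee and Samworth
combines external survival models with a kernel estimator fitted to new data.
Its main guarantee is a high-probability oracle inequality in $L_2$. We give a
short, self-contained proof of this inequality, and of the underlying rate of
convergence for the kernel estimator, with the original hypotheses and
conclusions. The key step shows that, on an event of high probability, the
martingale residuals satisfy a joint sub-Gaussian bound given the covariates.
The curvature of the partial likelihood is supplied by the individuals who
remain at risk throughout the study. These two facts reduce the analysis to
arguments familiar from least squares. No uniform convergence over time is
needed, and the proof uses no $U$-processes, symmetrisation, chaining or
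peeling.
\end{abstract}

\section{Introduction}

A clinical risk score often has to be revised when a new cohort, with further
covariates, is collected, and the records behind the old score may by then be
inaccessible. For time-to-event outcomes, \citet{care} proposed CARE (Convex
Aggregation of relative Risk Estimators) for this task. Half of the new cohort
is used to fit kernel estimators by penalising the partial likelihood of
\citet{cox}. The other half selects a regularisation parameter and a convex
combination with the external models. Their main result, Theorem~10, states
that the $L_2$-error of the selected combination is within a constant factor of
the best available, up to a remainder of order $\sqrt{(|\cM|+\log n)/n}$, where
$|\cM|$ is the number of external models. It rests on their Theorem~4, a rate
of convergence for the kernel estimator.

In this paper, we prove both theorems from three short lemmas and one
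proposition. The original proof compares the partial likelihood and its
derivatives with their population limits. This requires the risk set averages
to converge uniformly over time, and leads to more than thirty auxiliary
results, involving degenerate $U$-processes, Bousquet's inequality, chaining
with two metrics and peeling. We never introduce a population likelihood.
Instead, we use the fact that a positive fraction of the sample belongs to
\emph{every} risk set. These individuals keep all of the Cox weights below a
multiple of $1/n$, which makes the martingale residuals sub-Gaussian. They also
bound the Hessian from below by a single sample variance that does not involve
time.

Section~\ref{sec:setup} describes the model and records these two observations
as Lemmas~\ref{lem:residuals} and~\ref{lem:curvature}.
Section~\ref{sec:method} recalls the estimators. In
Section~\ref{sec:analysis}, we apply the same pair of lemmas twice: on the
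reproducing kernel Hilbert space (RKHS), to obtain the rate of convergence
(Theorem~\ref{thm:rate}), and on finite-dimensional spaces, to obtain the
oracle inequality (Theorem~\ref{thm:care}). All proofs are in the appendix,
which begins by stating the four textbook facts that we use. We assume no
result of \citet{care}, and we do not revisit their minimax lower bound, which
is a separate statement.

Several steps are retained from \citet{care}: the localisation of the kernel
estimator by convexity, the use of Hilbert--Schmidt bounds for second moments
\citep[see also][]{caponnetto}, the treatment of the centring constraint, and
the discretisation of the regularisation path. Elsewhere in survival analysis,
\citet{kong} bound the size of the risk sets by the number at risk at the end
of follow-up, while \citet{hjort} and \citet{huang} control the partial
likelihood through convexity and comparisons of Cox weights. Martingale
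residuals are a standard diagnostic \citep{therneau}. The martingale property
of the partial likelihood ratio is also well known, and underlies the
sequential tests of \citet{terschure}. Recent oracle inequalities for flexible
Cox models include those of \citet{ghosal}, who use empirical processes, and
\citet[Theorem~C.14]{wang}, who combine a martingale inequality with a
supremum-norm cover of radius $1/n$. For CARE, such a cover would give
$|\cM|\log n$ in place of $|\cM|+\log n$.

Our probabilistic devices also have earlier sources. Normalising a martingale
by the sum of its total and predictable quadratic variations follows
\citet{bercu} and \citet{delyon}. The Gaussian integration that handles
quadratic forms is due to \citet{hsu12}, and the separation of noise from
design follows the treatment of ridge regression in \citet{hsu14}. The net
argument for bilinear forms is standard \citep[Section~4.4]{vershynin}, and
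covers that respect both the $L_2$-norm and the supremum norm appear in
\citet{birge}. Our contribution is the reduction that makes these tools
sufficient for the partial likelihood.

\section{Set-up and preliminary results}
\label{sec:setup}

We work in the setting of \citet{care} and largely keep their notation.

\subsection{Notation}

Write $[n]:=\{1,\ldots,n\}$, and let $\land$ and $\lor$ denote minimum and
maximum. The bounded measurable real functions on a measurable space $\cX$ form
the space $\cB(\cX)$, with supremum norm $\|\cdot\|_\infty$ and unit constant
function $1_{\cX}$. We use $\|\cdot\|_2$ for the norm on $\R^n$ or $\ell_2$,
and $\|\cdot\|_{\mathrm{op}}$ for the operator norm.

\subsection{Data and partial likelihood functions}

A covariate $X$ takes values in $\cX$. Given $X$, the survival time
$T_{\mathrm S}>0$ and the censoring time $T_{\mathrm C}>0$ are independent, and
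$T_{\mathrm S}$ has hazard $\lambda_0(t)e^{f_0(X)}$ for $t\in[0,1]$, where
$f_0\in\cB(\cX)$. Set $T:=T_{\mathrm S}\land T_{\mathrm C}$ and
$I:=\ind_{\{T_{\mathrm C}<T_{\mathrm S}\}}$. We observe independent copies
$(X_i,T_i,I_i)_{i\in[2n]}$ of $(X,T,I)$, using the first $n$ for training and
the others for validation.

For a function of one observation, $P(\cdot)$ denotes its expectation and
$P_n(\cdot)$ its average over the training set. For $f\in\cB(\cX)$, put
$\|f\|_{L_2}^2:=P(f^2)$ and $\Var(f):=P(f^2)-P(f)^2$. We assume that
\[
P(f_0)=0,\qquad
q_1:=\inf_{x\in\cX}\P(T\ge1\mid X=x)>0,\qquad
\Lambda:=\int_0^1\lambda_0(t)\dd t>0.
\]
The last condition is implicit in \citet{care}, whose constants involve
$1/\Lambda$.

For $t\in[0,1]$, let $N_i(t):=\ind_{\{T_i\le t,\,I_i=0\}}$ and
$R_i(t):=\ind_{\{T_i\ge t\}}$, and let $\cD:=\{i\in[n]:N_i(1)=1\}$ index the
observed events. The negative log-partial likelihood is
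\[
\ell_n(f):=\frac1n\sum_{i\in\cD}\bigl\{\log S_n(f,T_i)-f(X_i)\bigr\},
\qquad
S_n(f,t):=\frac1n\sum_{j=1}^nR_j(t)e^{f(X_j)},
\]
and $\tilde\ell_n$ is the same function of the validation set. The Cox weights
\[
p_j(f,t):=\frac{R_j(t)e^{f(X_j)}}{nS_n(f,t)},\qquad j\in[n],
\]
form a probability vector $p(f,t)$, which we take to be uniform if nobody is at
risk. For $f,g\in\cB(\cX)$, differentiation gives
\begin{equation}
\label{eq:derivatives}
\frac{\mathrm d}{\mathrm du}\ell_n(f+ug)
=\frac1n\sum_{i\in\cD}\bigl\{\mu_i-g(X_i)\bigr\},
\qquad
\frac{\mathrm d^2}{\mathrm du^2}\ell_n(f+ug)=\frac1n\sum_{i\in\cD}V_i,
\end{equation}
where $\mu_i$ and $V_i$ are the mean and variance of $g(X_1),\ldots,g(X_n)$
under the weights $p(f+ug,T_i)$. Hence $\ell_n$ is convex, is unchanged by
adding a constant to its argument, and satisfies
\begin{equation}
\label{eq:lipschitz}
|\ell_n(f+g)-\ell_n(f)|\le2\|g\|_\infty.
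\end{equation}

\subsection{Residuals and curvature}

Let $R:=\ind_{\{T\ge1\}}$ indicate that an individual is at risk throughout the
study, and define
\[
\cE:=\bigl\{P_n(R)\ge q_1/2\bigr\}\cap\bigl\{|\cD|\ge nq_1\Lambda/2\bigr\}.
\]
This event fails with exponentially small probability; see~\eqref{eq:event}.
On $\cE$, if $\|f\|_\infty\le b$, then $e^{-b}q_1/2\le S_n(f,t)\le e^b$, and so
\begin{equation}
\label{eq:weights}
\frac{e^{-2b}R_j(1)}{n}\le p_j(f,t)\le\frac{2e^{2b}}{nq_1}
\qquad\text{for all }j\in[n],\ t\in[0,1].
\end{equation}

The martingale residuals $\varepsilon=(\varepsilon_1,\ldots,\varepsilon_n)^{\T}$
at $f_0$, and the score $Z$, are given by
\[
A_j:=\sum_{i\in\cD}p_j(f_0,T_i),\qquad
\varepsilon_j:=N_j(1)-A_j,\qquad
Z(g):=\frac1n\sum_{j=1}^n\varepsilon_jg(X_j).
\]
By~\eqref{eq:derivatives}, the derivative of $\ell_n$ at $f_0$ in the direction
$g$ is $-Z(g)$. Although the residuals are dependent, they can be treated like
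the noise in a fixed-design regression. Write $\bX:=(X_1,\ldots,X_n)$ and
$\sigma^2:=1+2e^{2\|f_0\|_\infty}/q_1$.

\begin{lemma}[Sub-Gaussian residuals]
\label{lem:residuals}
For every $v\in\R^n$,
\begin{equation}
\label{eq:subgaussian}
\E\bigl(\ind_{\cE}\,e^{v^{\T}\varepsilon}\bigm|\bX\bigr)\le e^{\sigma^2\|v\|_2^2}.
\end{equation}
Consequently, if $\bQ$ is a positive semi-definite $n\times n$ matrix
determined by $\bX$, and $s\ge1$, then
\[
\P\Bigl(\cE\cap\bigl\{\varepsilon^{\T}\bQ\varepsilon
>8\sigma^2\bigl(\tr\bQ+s^2\|\bQ\|_{\mathrm{op}}\bigr)\bigr\}\Bigr)\le e^{-s^2}.
\]
\end{lemma}

Now let $\cG\subseteq\cB(\cX)$ be a linear space containing $1_{\cX}$. We call
a norm $\|\cdot\|_*$ on $\cG$ \emph{admissible} if
$\|\cdot\|_*\ge\|\cdot\|_{L_2}$ and $\|1_{\cX}\|_*\le2$. The training set is
\emph{$\delta$-regular} for this norm if
\[
|(P_n-P)(gh)|\lor|(P_n-P)(Rgh)|\le\delta\|g\|_*\|h\|_*
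\qquad\text{for all }g,h\in\cG.
\]
Our second lemma is deterministic.

\begin{lemma}[Curvature of $\ell_n$]
\label{lem:curvature}
For $B>0$, there are constants $0<c_1\le1\le C_1$, determined by $B$,
$\Lambda$, $q_1$ and an upper bound on $\|f_0\|_\infty$, with the following
property. Suppose that $\cE$ holds and that the training set is
$\delta$-regular for an admissible norm on $\cG$, where $\delta\le1$. Then
every $g\in\cG$ with $\|g\|_\infty\le B$ satisfies
\[
c_1\Var(g)-C_1\delta\|g\|_*^2
\le\ell_n(f_0+g)-\ell_n(f_0)+Z(g)
\le C_1\|g\|_*^2.
\]
\end{lemma}

\subsection{Reproducing kernel Hilbert spaces}

Let $\cH$ be the RKHS of a kernel $k$ with $K:=\sup_xk(x,x)<\infty$, and
suppose that $f_0,1_{\cX}\in\cH$. As in \citet{care}, we assume a Mercer
decomposition: there are countably many $L_2$-orthonormal functions $e_r$, and
numbers $\nu_r>0$, such that $(\sqrt{\nu_r}e_r)_r$ is an orthonormal basis of
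$\cH$. For $\gamma>0$, set
\[
\|g\|_{\cH_\gamma}^2:=\|g\|_{L_2}^2+\gamma\|g\|_{\cH}^2,\quad
a_r:=\frac{\nu_r}{\nu_r+\gamma},\quad
H_{2,\gamma}:=\sum_ra_r,\quad
H_{\infty,\gamma}:=\sup_{x\in\cX}\sum_ra_re_r(x)^2.
\]
Thus $H_{\infty,\gamma}$ is non-increasing in $\gamma$, and
$\gamma H_{\infty,\gamma}$ is non-decreasing.

The functions $\sqrt{a_r}e_r$ form an orthonormal basis for
$\|\cdot\|_{\cH_\gamma}$. With $\phi(x):=(\sqrt{a_r}e_r(x))_r\in\ell_2$, each
$g\in\cH$ can therefore be written as $g=\langle\alpha,\phi(\cdot)\rangle$ with
$\|\alpha\|_2=\|g\|_{\cH_\gamma}$. We have $P(\|\phi\|_2^2)=H_{2,\gamma}$ and
$\|\phi(x)\|_2^2\le H_{\infty,\gamma}$. Cauchy--Schwarz, applied to this
representation and to the reproducing property, gives
\begin{equation}
\label{eq:sup}
\|g\|_\infty^2\le H_{\infty,\gamma}\|g\|_{\cH_\gamma}^2,
\qquad
\|g\|_\infty^2\le K\|g\|_{\cH}^2.
\end{equation}

\section{Methodology}
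\label{sec:method}

\subsection{Kernel estimator}

For $\gamma>0$, let $\ell_{n,\gamma}(f):=\ell_n(f)+\gamma\|f\|_{\cH}^2$ and
\[
\hat f_{n,\gamma}:=\argmin_{f\in\cH:\,P_n(f)=0}\ell_{n,\gamma}(f).
\]
The minimiser exists and is unique, since the objective is continuous and
strongly convex on a closed subspace of $\cH$. The next lemma, a variant of one
in \citet{care}, allows us to thin out a large set of regularisation
parameters.

\begin{lemma}[Regularisation path]
\label{lem:path}
For all $\gamma,\gamma'>0$, we have
$\|\hat f_{n,\gamma}-\hat f_{n,\gamma'}\|_\infty\le K|1/\gamma-1/\gamma'|$.
\end{lemma}

\subsection{Model aggregation with CARE}

Let $(\hat f_m:m\in\cM)$ be a non-empty finite family of external estimators in
$\cB(\cX)$, independent of the training and validation sets, with
$\max_m\|\hat f_m\|_\infty\le M$. We condition on the external data throughout,
so these functions and $M$ are treated as fixed; unconditional statements
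follow by integration.

Take non-empty finite sets $\Gamma\subseteq[n^{-\xi},n^\xi]$, where $\xi\ge1$,
and $\Theta\subseteq\Delta_{\cM}:=\{\theta\in[0,1]^{\cM}:\sum_m\theta_m\le1\}$.
With $\tilde f_m:=\hat f_m-P_n(\hat f_m)1_{\cX}$, the candidates are
\[
\check f_{n,\gamma,\theta}
:=\Bigl(1-\sum_{m\in\cM}\theta_m\Bigr)\hat f_{n,\gamma}
+\sum_{m\in\cM}\theta_m\tilde f_m.
\]
CARE returns $\check f_{n,\check\gamma,\check\theta}$, where
$(\check\gamma,\check\theta)$ minimises
$\tilde\ell_n(\check f_{n,\gamma,\theta})$ over $\Gamma\times\Theta$. Ties may
be broken by any fixed rule.

\section{Theoretical analysis}
\label{sec:analysis}

\subsection{Kernel estimator}

We begin with Theorem~4 of \citet{care}, which is the bound~\eqref{eq:rate}
below. The two additional bounds in~\eqref{eq:extra} come from the same proof,
and they are what we need for aggregation.

\begin{theorem}[Rate of convergence]
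\label{thm:rate}
The following holds for a constant $C_0>0$ determined by $\|f_0\|_{\cH}$,
$\Lambda$, $q_1$, $\|1_{\cX}\|_{\cH}$ and $K$. Suppose that
$\gamma H_{\infty,\gamma}\le1/C_0$ and
$1\le s\le\sqrt n/(C_0H_{\infty,\gamma})$. With probability at least
$1-e^{-s^2}$,
\begin{equation}
\label{eq:rate}
\|\hat f_{n,\gamma}-f_0\|_{L_2}
\le\|\hat f_{n,\gamma}-f_0\|_{\cH_\gamma}
\le C_0\biggl(\frac{\sqrt{H_{2,\gamma}}+s}{\sqrt n}+\sqrt\gamma\biggr)
\end{equation}
and
\begin{equation}
\label{eq:extra}
\|\hat f_{n,\gamma}\|_\infty\le C_0,\qquad
|P(\hat f_{n,\gamma})|\le\frac{C_0s}{\sqrt n}.
\end{equation}
\end{theorem}

The terms $\sqrt{H_{2,\gamma}}$ and $s$ arise in Lemma~\ref{lem:residuals} from
the trace and the operator norm of a Gram matrix, as they do in ridge
regression.

\subsection{Model aggregation with CARE}

For fixed $\gamma$, the candidates lie in a space of dimension at most
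$|\cM|+1$. On bounded subsets of any finite-dimensional space, the excess
partial likelihood loss is comparable to a variance.

\begin{proposition}[Quadratic bounds in finite dimensions]
\label{prop:finite}
Let $\cG\subseteq\cB(\cX)$ be a non-random linear space of dimension at most
$d$ that contains $1_{\cX}$, and let $B>0$ and $s\ge1$. With probability at
least $1-e^{-s^2}$, every $g\in\cG$ with $\|g\|_\infty\le B$ satisfies
\[
\frac{\Var(g)}{C_0}-C_0\frac{d+s^2}{n}
\le\ell_n(f_0+g)-\ell_n(f_0)
\le C_0\Var(g)+C_0\frac{d+s^2}{n},
\]
where $C_0>0$ is determined by $B$, $\Lambda$, $q_1$ and an upper bound on
$\|f_0\|_\infty$.
\end{proposition}

No logarithm multiplies $d$ here, because the proof uses a single net of
constant radius, in a norm that combines $\|\cdot\|_{L_2}$ and
$\|\cdot\|_\infty$. Applying the proposition to the validation set yields the
main result, Theorem~10 of \citet{care}. Write $\gamma^-:=\min\Gamma$ and
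$\gamma^+:=\max\Gamma$.

\begin{theorem}[CARE procedure]
\label{thm:care}
The following holds for a constant $C_0>0$ determined by $\|f_0\|_{\cH}$,
$\Lambda$, $q_1$, $\|1_{\cX}\|_{\cH}$, $M$, $K$ and $\xi$. Suppose that
\[
\gamma^+H_{\infty,\gamma^+}\le\frac1{C_0},\qquad
H_{\infty,\gamma^-}\sqrt{\frac{\log n}{n}}\le\frac1{C_0},\qquad
1\le s\le\frac{\sqrt n}{C_0H_{\infty,\gamma^-}}.
\]
With probability at least $1-e^{-s^2}$,
\[
\|\check f_{n,\check\gamma,\check\theta}-f_0\|_{L_2}
\le C_0\biggl(
\min_{(\gamma,\theta)\in\Gamma\times\Theta}
\|\check f_{n,\gamma,\theta}-f_0\|_{L_2}
+\frac{s+\sqrt{|\cM|+\log n}}{\sqrt n}\biggr).
\]
\end{theorem}

If $\Theta$ contains the vertices of $\Delta_{\cM}$, then the minimum is at
most the error of each kernel estimator and of each centred external estimator.
Taking $\Theta=\{0\}$, $|\cM|=1$ and $\hat f_1=0$ recovers the guarantee for
parameter tuning in Theorem~9 of \citet{care}. Our argument uses no first-order
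optimality condition in $\theta$, so it applies directly to an arbitrary
grid~$\Theta$.

\appendix

\section{Proofs and technical details}

\subsection{Standard facts and conventions}

We use the following four facts. In the first two, $\bar W$ is the average of
$n$ independent copies of $W$.

\begin{enumerate}
\item[(F1)] If $W$ is real, $|W|\le b$ and $\E(W^2)\le b$, then
$\P(|\bar W-\E W|>x)\le2e^{-nx^2/(4b)}$ for $x\in(0,1]$. This is a case of
Bernstein's inequality \citep[Section~2.8]{blm}.

\item[(F2)] If $W$ takes values in a separable Hilbert space, $\|W\|\le b$ and
$s\ge1$, then $\P(\|\bar W-\E W\|>3bs/\sqrt n)\le e^{-s^2}$. Indeed,
$\|\bar W-\E W\|$ has second moment at most $b^2/n$ and changes by at most
$2b/n$ when one summand is altered, so the bounded differences inequality
applies \citep[Theorem~6.2]{blm}.

\item[(F3)] The unit ball of a normed space of dimension at most $d$ contains a
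$1/4$-net with at most $9^d$ points. This follows by comparing volumes, since
the balls of radius $1/8$ about a maximal $1/4$-separated subset are disjoint
and lie in the ball of radius $9/8$.

\item[(F4)] Let $U$ be a bounded, left-continuous process, adapted to the
filtration generated by $\bX$ and the event and censoring histories of the
training set. For $i\in[n]$,
\[
\E\biggl(\int_0^1U(t)\dd N_i(t)\biggm|\bX\biggr)
=\E\biggl(\int_0^1U(t)R_i(t)e^{f_0(X_i)}\lambda_0(t)\dd t\biggm|\bX\biggr).
\]
This is the compensator formula under independent censoring
\citep[Theorems~1.3.1 and~1.5.1]{fleming}.
\end{enumerate}

The letters $c$ and $C$ denote positive constants that may change between
appearances. They depend only on the quantities allowed in the statement being
proved, and never on $C_0$, which is chosen last and sufficiently large. In
Section~\ref{sec:analysis}, it is enough to obtain a failure probability of
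$20e^{-s^2}$: we may then replace $s$ by $2s$ and enlarge $C_0$, since
$20e^{-4s^2}\le e^{-s^2}$ for $s\ge1$.

We have $P(R)\ge q_1$, while (F4) and Jensen's inequality give
$\E N_1(1)\ge q_1\Lambda P(e^{f_0})\ge q_1\Lambda$. Hence, by (F1) with $b=1$,
\begin{equation}
\label{eq:event}
\P(\cE^{\mathrm c})\le4e^{-cn}.
\end{equation}

\subsection{Proofs for Section~\ref{sec:setup}}

\begin{proof}[Proof of Lemma~\ref{lem:residuals}]
We argue conditionally on $\bX$. Set $w_j:=1+v_j+v_j^2>0$ and
$\bar w(t):=\sum_jp_j(f_0,t)w_j$, and consider the partial likelihood ratio
\[
\Pi(t):=\prod_{i\in[n]:\,N_i(t)=1}\frac{w_i}{\bar w(T_i)}.
\]
Almost surely no two events in $[0,1]$ are tied, so adding up the jumps gives
\[
\Pi(1)=1+\sum_{i=1}^n\int_0^1\Pi(t-)\Bigl(\frac{w_i}{\bar w(t)}-1\Bigr)\dd N_i(t).
\]
The integrands are bounded, adapted and left-continuous. By (F4), we may
replace $\mathrm dN_i(t)$ by $nS_n(f_0,t)p_i(f_0,t)\lambda_0(t)\dd t$ when
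taking expectations. As $\sum_ip_i(f_0,t)\{w_i/\bar w(t)-1\}=0$, it follows
that $\E\{\Pi(1)\mid\bX\}=1$.

Since $w_j(1-v_j+v_j^2)=1+v_j^2+v_j^4\ge1$, the inequality $\log x\le x-1$
yields both
\[
\log w_j\ge v_j-v_j^2
\qquad\text{and}\qquad
\log\bar w(t)\le\sum_{j=1}^np_j(f_0,t)(v_j+v_j^2).
\]
Summing over the events,
\[
\log\Pi(1)\ge v^{\T}\varepsilon-\sum_{j=1}^n\bigl\{N_j(1)+A_j\bigr\}v_j^2.
\]
On $\cE$, we have $N_j(1)+A_j\le\sigma^2$ by~\eqref{eq:weights}. This
proves~\eqref{eq:subgaussian}.

For the second claim, we follow \citet{hsu12}. The case $\bQ=0$ is trivial, so
by scaling assume that $\|\bQ\|_{\mathrm{op}}=1$. Take
$v=\bQ^{1/2}\zeta/(2\sigma)$ in~\eqref{eq:subgaussian}, and integrate over an
independent standard Gaussian vector $\zeta$. This gives
\[
\E\bigl(\ind_{\cE}\,e^{\varepsilon^{\T}\bQ\varepsilon/(8\sigma^2)}\bigm|\bX\bigr)
\le\E\bigl(e^{\zeta^{\T}\bQ\zeta/4}\bigm|\bX\bigr)
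=\det(\boldsymbol I_n-\bQ/2)^{-1/2}
\le e^{\tr\bQ},
\]
because $(1-x/2)^{-1}\le1+x\le e^x$ for $x\in[0,1]$. Markov's inequality
completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curvature}]
By Taylor's theorem and~\eqref{eq:derivatives}, there is $u\in[0,1]$ such that
\[
\ell_n(f_0+g)-\ell_n(f_0)+Z(g)=\frac1{2n}\sum_{i\in\cD}V_i,
\]
where $V_i$ is the variance of $g$ under the weights $p_j:=p_j(f_0+ug,T_i)$.
These satisfy~\eqref{eq:weights} with $b:=\|f_0\|_\infty+B$. Since
$q_1\Lambda/2\le|\cD|/n\le1$, it suffices to bound each $V_i$.

For the upper bound,
$V_i\le\sum_jp_jg(X_j)^2\le CP_n(g^2)\le2C\|g\|_*^2$, by regularity. For the
lower bound, we keep only the individuals with $R_j(1)=1$:
\[
V_i=\frac12\sum_{j,l=1}^np_jp_l\bigl\{g(X_j)-g(X_l)\bigr\}^2
\ge e^{-4b}\bigl\{P_n(R)P_n(Rg^2)-P_n(Rg)^2\bigr\}.
\]
When $\|g\|_*=1$, the numbers $P(R)$, $P(Rg)$ and $P(Rg^2)$ lie in $[-1,1]$,
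and differ from their empirical versions by at most $4\delta$, $2\delta$ and
$\delta$ respectively. By homogeneity, replacing $P_n$ by $P$ therefore changes
the last expression in braces by at most $17\delta\|g\|_*^2$. Finally, if
$(X',R')$ is an independent copy of $(X,R)$, then
\[
P(R)P(Rg^2)-P(Rg)^2
=\frac12\E\bigl[RR'\{g(X)-g(X')\}^2\bigr]
\ge q_1^2\Var(g).
\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:method}}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Write $f:=\hat f_{n,\gamma}$ and $f':=\hat f_{n,\gamma'}$. As $f$ minimises
$\ell_n/\gamma+\|\cdot\|_{\cH}^2$ over a subspace containing $f'$, strong
convexity gives
\[
\|f'-f\|_{\cH}^2
\le\frac{\ell_n(f')-\ell_n(f)}{\gamma}+\|f'\|_{\cH}^2-\|f\|_{\cH}^2.
\]
Add the same inequality with $(f,\gamma)$ and $(f',\gamma')$ exchanged.
By~\eqref{eq:sup} and~\eqref{eq:lipschitz},
\[
\frac2K\|f'-f\|_\infty^2
\le2\|f'-f\|_{\cH}^2
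\le\Bigl(\frac1\gamma-\frac1{\gamma'}\Bigr)\bigl\{\ell_n(f')-\ell_n(f)\bigr\}
\le2\Bigl|\frac1\gamma-\frac1{\gamma'}\Bigr|\,\|f'-f\|_\infty.
\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:analysis}}

The first two proofs follow the same plan. We choose an admissible norm, verify
regularity, bound the score by Lemma~\ref{lem:residuals}, and apply
Lemma~\ref{lem:curvature}.

\subsubsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
Abbreviate $H_2:=H_{2,\gamma}$, $H_\infty:=H_{\infty,\gamma}$ and
$\|\cdot\|_*:=\|\cdot\|_{\cH_\gamma}$. For large $C_0$, we have
$\gamma H_\infty\|1_{\cX}\|_{\cH}^2\le1/2$, so~\eqref{eq:sup} gives
$1\le H_\infty\|1_{\cX}\|_*^2\le H_\infty+1/2$. Thus $H_\infty\ge1/2$ and
$\|1_{\cX}\|_*^2\le2$, and the norm is admissible on $\cH$. Also
$s\le2\sqrt n/C_0$, so $\P(\cE^{\mathrm c})\le4e^{-s^2}$ by~\eqref{eq:event}.
The hypotheses and $H_2\le H_\infty$ further imply that
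\begin{equation}
\label{eq:small}
\delta:=\frac{3sH_\infty}{\sqrt n}\le\frac3{C_0}\le1,
\qquad
\rho:=\frac{\sqrt{H_2}+s}{\sqrt n}+\sqrt\gamma\le\frac{4}{\sqrt{C_0H_\infty}}.
\end{equation}

Apply (F2) to $\phi\otimes\phi$ and $R\,\phi\otimes\phi$, whose
Hilbert--Schmidt norms are at most $H_\infty$, and then to $\|\phi\|_2^2$,
$\phi$ and $f_0$. Except with probability $5e^{-s^2}$, the training set is
$\delta$-regular and, for all $g\in\cH$,
\begin{equation}
\label{eq:design}
P_n(\|\phi\|_2^2)\le H_2+1,\qquad
|(P_n-P)(g)|\le3s\sqrt{\frac{H_\infty}{n}}\,\|g\|_*,\qquad
|P_n(f_0)|\le\frac{Cs}{\sqrt n}.
\end{equation}
On this event, the Gram matrix
$\bQ:=(\langle\phi(X_i),\phi(X_j)\rangle/n)_{i,j\in[n]}$ has
$\tr\bQ\le H_2+1$ and
$\|\bQ\|_{\mathrm{op}}=\sup_{\|g\|_*\le1}P_n(g^2)\le2$. By
Lemma~\ref{lem:residuals}, except with total probability $10e^{-s^2}$, the
event $\cE$ also holds and, for all $g\in\cH$,
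\[
|Z(g)|
\le\Bigl\|\frac1n\sum_{j=1}^n\varepsilon_j\phi(X_j)\Bigr\|_2\|g\|_*
=\sqrt{\frac{\varepsilon^{\T}\bQ\varepsilon}{n}}\,\|g\|_*
\le C\rho\|g\|_*.
\]

The rest is deterministic. Let $f_1:=f_0-P_n(f_0)1_{\cX}$, so that $P_n(f_1)=0$
and $\|f_1\|_{\cH}\le C$. Consider $g\in\cH$ with $P_n(g)=0$ and
$\|g\|_*\le H_\infty^{-1/2}$. Then $\|g\|_\infty\le1$ by~\eqref{eq:sup}.
Regularity with $h=1_{\cX}$ gives $|P(g)|\le2\delta\|g\|_*$, whence
$\Var(g)\ge\|g\|_{L_2}^2-4\delta\|g\|_*^2$. Since $\ell_n$ ignores constants,
Lemma~\ref{lem:curvature} with $B=1$ shows that
\begin{align*}
\ell_{n,\gamma}(f_1+g)-\ell_{n,\gamma}(f_1)
&\ge c_1\|g\|_{L_2}^2-C\delta\|g\|_*^2-|Z(g)|
+\gamma\|g\|_{\cH}^2-2\gamma\|f_1\|_{\cH}\|g\|_{\cH}\\
&\ge\frac{c_1}{2}\|g\|_*\bigl(\|g\|_*-C_2\rho\bigr),
\end{align*}
for a constant $C_2>0$ not depending on $C_0$. Here we used
$\gamma\|g\|_{\cH}\le\sqrt\gamma\|g\|_*$, and took $C_0$ large enough that
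$C\delta\le c_1/2$.

By~\eqref{eq:small}, we may also assume that $2C_2\rho\le H_\infty^{-1/2}$.
Within the feasible subspace, the convex function $\ell_{n,\gamma}$ is then
strictly larger on the sphere of radius $2C_2\rho$ about $f_1$ than at its
centre. Its minimiser must lie inside this sphere, so
$\hat g:=\hat f_{n,\gamma}-f_1$ satisfies
$\|\hat g\|_*\le2C_2\rho\le H_\infty^{-1/2}$. We conclude from~\eqref{eq:sup}
and~\eqref{eq:design} that
\begin{gather*}
\|\hat f_{n,\gamma}-f_0\|_*\le\|\hat g\|_*+2|P_n(f_0)|\le C\rho,
\qquad
\|\hat f_{n,\gamma}\|_\infty\le1+2\|f_0\|_\infty,\\
|P(\hat f_{n,\gamma})|=|(P-P_n)(\hat g)-P_n(f_0)|\le\frac{Cs}{\sqrt n}.
\qedhere
\end{gather*}
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:finite}}

\begin{proof}
The claimed inequalities are unchanged by adding a constant to $g$. After
doubling $B$, we may therefore restrict attention to $g$ with $P(g)=0$. Take
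$c_1$ and $C_1$ from Lemma~\ref{lem:curvature}, and set
\[
\delta:=\frac{c_1}{4C_1},\qquad
\tau^2:=\kappa\,\frac{d+s^2}{n},\qquad
\|g\|_*:=\|g\|_{L_2}\lor\tau\|g\|_\infty,
\]
where $\kappa\ge80/\delta^2$ is a sufficiently large constant. If $\tau>1$,
then the result follows from $\Var(g)\le B^2$ and~\eqref{eq:lipschitz}. Assume
that $\tau\le1$. Then $\|\cdot\|_*$ is admissible, and $s^2\le n/\kappa$, so
$\P(\cE^{\mathrm c})\le4e^{-s^2}$ by~\eqref{eq:event}.

For $g,h$ in the unit ball of $(\cG,\|\cdot\|_*)$ and $W\in\{gh,Rgh\}$, we have
$|W|\le\tau^{-2}$ and $P(W^2)\le\tau^{-2}$. By (F1), the bound
$|(P_n-P)(W)|\le\delta/2$ holds for both choices of $W$ and all pairs $g,h$
from the net in (F3), except with probability
\[
4\cdot81^d\,e^{-n\tau^2\delta^2/16}\le4\cdot81^d\,e^{-5(d+s^2)}\le4e^{-s^2}.
\]
On this event, let $\beta<\infty$ be the norm of either bilinear form
$(g,h)\mapsto(P_n-P)(W)$. Replacing each argument in turn by a nearest point of
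the net gives $\beta\le\delta/2+\beta/4+\beta/4$. Hence $\beta\le\delta$, and
the training set is $\delta$-regular.

Let $\bQ$ be the orthogonal projection of $\R^n$ onto
$\{(g(X_j))_{j\in[n]}:g\in\cG\}$, so that $\tr\bQ\le d$ and
$\|\bQ\|_{\mathrm{op}}\le1$. By Lemma~\ref{lem:residuals}, except with total
probability $9e^{-s^2}$, the event $\cE$ also holds and, for all $g\in\cG$,
\[
|Z(g)|
\le\sqrt{\frac{\varepsilon^{\T}\bQ\varepsilon}{n}}\,\sqrt{P_n(g^2)}
\le4\sigma\tau\|g\|_*
\le\frac{c_1}{4}\|g\|_*^2+C\tau^2.
\]
For $\|g\|_\infty\le B$, Lemma~\ref{lem:curvature} now gives
\[
c_1\Var(g)-\frac{c_1}{2}\|g\|_*^2-C\tau^2
\le\ell_n(f_0+g)-\ell_n(f_0)
\le C\|g\|_*^2+C\tau^2.
\]
The result follows, because $\|g\|_*^2\le\Var(g)+B^2\tau^2$ when $P(g)=0$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:care}}

\begin{proof}
Write $g_{\gamma,\theta}:=\check f_{n,\gamma,\theta}-f_0$ and
$\eta:=(s+\sqrt{|\cM|+\log n})/\sqrt n$. Form $\Gamma'\subseteq\Gamma$ by
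keeping one element for each value of $\lceil n/\gamma\rceil$. Then
$|\Gamma'|\le2n^{1+\xi}$ and, by Lemma~\ref{lem:path}, each $\gamma\in\Gamma$
has a representative $\gamma'\in\Gamma'$ with
\begin{equation}
\label{eq:grid}
\|g_{\gamma,\theta}-g_{\gamma',\theta}\|_\infty\le K/n
\qquad\text{for all }\theta\in\Theta.
\end{equation}

Put $s':=\sqrt{s^2+\log|\Gamma'|}\le C(s+\sqrt{\log n})$. By monotonicity,
every $\gamma\in\Gamma'$ satisfies $\gamma H_{\infty,\gamma}\le1/C_0$ and
$s'H_{\infty,\gamma}/\sqrt n\le C/C_0$. For large $C_0$, we may therefore apply
Theorem~\ref{thm:rate}, with $s'$ in place of $s$, to each $\gamma\in\Gamma'$.
We also apply (F2), with $\sqrt{s^2+\log|\cM|}$ in place of $s$, to each
$P(\tilde f_m)=(P-P_n)(\hat f_m)$, and note that $\|\tilde f_m\|_\infty\le2M$.
Taking a union bound and then convex combinations, we find that, except with
probability $2e^{-s^2}$,
\begin{equation}
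\label{eq:candidates}
\|g_{\gamma,\theta}\|_\infty\le B,\qquad
|P(g_{\gamma,\theta})|\le C\eta
\qquad\text{for all }(\gamma,\theta)\in\Gamma'\times\Theta,
\end{equation}
where $B$ depends only on the quantities allowed in the theorem.

Now condition on the training set. For each $\gamma\in\Gamma'$, the functions
$g_{\gamma,\theta}$ lie in the span of $1_{\cX}$, $f_0$, $\hat f_{n,\gamma}$
and $(\hat f_m)_{m\in\cM}$. Apply Proposition~\ref{prop:finite} to the
validation set and this span, with $d=|\cM|+3$ and $s'$ in place of $s$, and
take a union bound over $\Gamma'$. By~\eqref{eq:candidates},
$\Var(g_{\gamma,\theta})$ and $\|g_{\gamma,\theta}\|_{L_2}^2$ differ by at most
$C\eta^2$. Thus, except with total probability $3e^{-s^2}$,
\begin{equation}
\label{eq:sandwich}
c\|g_{\gamma,\theta}\|_{L_2}^2-C\eta^2
\le\tilde\ell_n(\check f_{n,\gamma,\theta})-\tilde\ell_n(f_0)
\le C\|g_{\gamma,\theta}\|_{L_2}^2+C\eta^2
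\end{equation}
for all $(\gamma,\theta)\in\Gamma'\times\Theta$. By~\eqref{eq:grid},
\eqref{eq:candidates} and the Lipschitz bound~\eqref{eq:lipschitz} for
$\tilde\ell_n$, replacing any $\gamma\in\Gamma$ by its representative changes
each of these three expressions by at most $C/n\le C\eta^2$.
So~\eqref{eq:sandwich} holds on all of $\Gamma\times\Theta$, with a larger~$C$.

Finally, $(\check\gamma,\check\theta)$ minimises the middle expression
in~\eqref{eq:sandwich}. Therefore
\[
c\|g_{\check\gamma,\check\theta}\|_{L_2}^2
\le C\min_{(\gamma,\theta)\in\Gamma\times\Theta}\|g_{\gamma,\theta}\|_{L_2}^2
+2C\eta^2,
\]
and taking square roots completes the proof.
\end{proof}

\end{document}
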